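\documentclass[11pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathrsfs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\popd}{\mathscr{D}}
\newcommand{\popl}{\mathscr{L}}
\newcommand{\popx}{\mathscr{X}}
\newcommand{\popo}{\mathscr{O}}
\newcommand{\popg}{\mathscr{G}}
\newcommand{\popm}{\mathscr{M}}
\newcommand{\popu}{\mathscr{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\DeclareMathOperator{\diag}{diag}

\title{Regularized Spectral Clustering\\ under Every Latent Position Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The eigenvalues used by spectral clustering are often closer to one, and to each other, than the size of the noise. Additive concentration bounds are then uninformative, and the known remedies either ignore the randomness in the nodes or assume a regular geometry. This paper shows that degree regularization removes the need for any such assumption. Sample $N$ nodes from any probability space and connect them through any kernel with values in $[0,1]$. With regularizer $\tau$ and minimum expected degree $\delta\ge0$, the distance $\mu_k$ from the $k$th population eigenvalue to one is estimated with \emph{relative} error $O(\sqrt{\ln N/(\tau+\delta\mu_k)})$, for all $k$ at which this quantity is small. The rate is minimax optimal, including the logarithm. Eigenvectors are governed by the ratio of consecutive $\mu_k$ in place of their difference. As a consequence, the guarantee of Qin and Rohe for the Degree-Corrected Stochastic Blockmodel extends to every graphon and every similarity kernel, in a form that can be evaluated from the observed eigenvalues and leverage scores.
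\end{abstract}

\maketitle

\section{Introduction}

Spectral clustering reads communities off the eigenvectors whose eigenvalues are nearest to one. Building on \cite{chaudhuri,amini}, Qin and Rohe \cite{qin} showed that adding a constant $\tau$ to every degree makes this reliable under the Degree-Corrected Stochastic Blockmodel (DC-SBM), however small the minimum expected degree $\delta$ is. Their argument has two ingredients. The regularized Laplacian is within $O(\sqrt{\ln N/(\delta+\tau)})$ of its population version, and the spectrum of a model with $K$ blocks drops to zero after the $K$th eigenvalue.

The second ingredient is special to low rank models. When clusters have a geometry or sub-clusters of their own, many population eigenvalues $\lambda_k$ lie near one. What marks $K$ as the number of clusters is then a jump in the \emph{ratio} of the small numbers $\mu_k=1-\lambda_k$. Once these numbers are below the noise level, an additive bound cannot say whether an observed jump is real. This paper answers that question without any assumption on the kernel or on the distribution of the nodes.

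\begin{enumerate}
\item[(a)] In every latent position model, the sample versions $\hat\mu_k$ satisfy
\[
\Big|\frac{\hat\mu_k}{\mu_k}-1\Big|\le C\sqrt{\frac{\ln N}{\tau+\delta\mu_k}}
\]
with high probability, whenever the right side is small. The constant is universal. In particular, $\tau\gg\ln N$ makes all the ratios consistent at once. The leading eigenvectors and the resolvent obey bounds of the same relative kind. A matching lower bound shows that $\tau+\delta\mu_k$ is the right quantity. So $\delta$ and $\tau$, which enter the additive theory only through their sum, play different roles near the top of the spectrum.
\item[(b)] Since $\tau$ is known, the results give a guarantee for the clustering that involves only observed quantities. They also give a rule for choosing $\tau$. For a blockmodel with constant expected degree, the population version of the rule returns that degree, which is the default proposed in \cite{qin}.
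\end{enumerate}

Earlier work falls into three groups. Additive bounds are available for independent edges \cite{oliveira,chung,qin,le} and for sampled nodes \cite{koltchinskii,luxburg,rosasco}. The refinements in \cite{braun,araya} scale with $\lambda_k$, so they help at the other end of the spectrum. Second, if the nodes are fixed and only the edges are random, bounds relative to $\mu_k$ follow from the method of Spielman and Srivastava \cite{spielman}, because the Laplacian is a sum of independent positive semidefinite matrices. We claim little novelty in that case. When the nodes are sampled, the summands are dependent, and the sample and population operators act on different spaces. Third, for nodes sampled from a regular domain or manifold, the small $\mu_k$ have been studied in depth by means of the geometry \cite{slepcev,calder,cheng,wahl,tlv}. Divol \cite{divol} compares sample and population spectra on metric measure spaces and is the closest work in spirit. These papers concern unregularized Laplacians, for which Section~\ref{sec:lower} shows that a relative bound must depend on the model. To our knowledge, the results below are the first relative bounds under node sampling that hold for all kernels and all distributions.

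\textbf{Preliminaries:} The graph has $N\ge2$ nodes and a symmetric adjacency matrix $A\in[0,1]^{N\times N}$ with zero diagonal. The diagonal matrix $D$ has entries $D_{ii}=\sum_jA_{ij}$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, the positive semidefinite order is $\preceq$, and $Y^i$ is the $i$th row of a matrix $Y$. We fix a failure probability $\epsilon\in(0,1)$ and put
\[
q=\ln(4N/\epsilon).
\]
The letter $C$ denotes a universal constant that may change between appearances, and $C_0,C_1$ are sufficiently large universal constants.

\section{The Algorithm: Regularized Spectral Clustering (RSC)}

We study the algorithm of \cite{qin} without modification. For $0\le\tau\le N$, let
\[
D_\tau=D+\tau I,\qquad L_\tau=D_\tau^{-1/2}AD_\tau^{-1/2},
\]
where an isolated node has a zero row if $\tau=0$.
\begin{enumerate}
\item Let the columns of $X\in\R^{N\times K}$ be orthonormal eigenvectors for the $K$ largest eigenvalues of $L_\tau$.
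\item Rescale each nonzero row of $X$ to unit length, and call the result $X^*$.
\item Partition the rows of $X^*$ into $K$ clusters by minimizing the k-means objective.
\end{enumerate}
Let $\hat\lambda_k$ be the positive part of the $k$th largest eigenvalue of $L_\tau$. Define
\[
\hat\mu_k=1-\hat\lambda_k,\qquad \hat\gamma_K=1-\hat\mu_K/\hat\mu_{K+1},\qquad \ell_i=\|X^i\|^2,
\]
with $0/0=1$. We call $\hat\gamma_K$ the observed \emph{relative gap}. The numbers $\ell_i$ are the leverage scores, and they sum to $K$.

\section{The Latent Position Model}

\begin{definition}
Let $\Omega$ be a measurable space and let $W:\Omega^2\to[0,1]$ be symmetric and measurable. The positions $x_1,\dots,x_N\in\Omega$ are either i.i.d.\ (random design) or deterministic (fixed design). Given the positions, the variables $A_{ij}\in[0,1]$, $i<j$, are independent. The conditional law of $A_{ij}$ depends only on $(x_i,x_j)$ and has mean $W(x_i,x_j)$.
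\end{definition}

Everything may depend on $N$. Bernoulli edges give all sparse or dense graphon models and, under the fixed design, all graphs with independent edges. The choice $A_{ij}=W(x_i,x_j)$ gives the similarity graph of a point cloud, at any bandwidth and in any dimension. The DC-SBM is the case $x=(\theta,z)$ and $W(x,x')=\theta\theta'\mathbf B_{zz'}$, with $\mathbf B$ a positive definite $K\times K$ matrix.

\subsection{Population Analysis}

Let $\nu$ be the sum of the laws of $x_1,\dots,x_N$, a measure of mass $N$. Define
\[
d(x)=\int W(x,y)\,\nu(dy),\qquad \delta=\inf_xd(x),\qquad w(x)=d(x)+\tau,
\]
and assume $\delta+\tau>0$. The population Laplacian $\popl_\tau$ is the integral operator on $L^2(\nu)$ with kernel
\[
\kappa(x,y)=W(x,y)/\sqrt{w(x)w(y)}.
\]
It is self-adjoint and Hilbert--Schmidt, with norm at most one. List its positive eigenvalues as $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros, and give negative indices to its negative eigenvalues. Put
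\[
\mu_k=1-\lambda_k,\qquad \gamma_K=1-\mu_K/\mu_{K+1}.
\]
For $\lambda_k\ne0$, let $\varphi_k$ be orthonormal eigenfunctions, defined at every point by $\varphi_k=\lambda_k^{-1}\popl_\tau\varphi_k$. When $\lambda_K>0$, let $\popx\in\R^{N\times K}$ have entries $\varphi_k(x_i)$, and let $\popx^*$ be its row normalized version. Under the DC-SBM, $\mu_{K+1}=1$ and $\gamma_K=\lambda_K$, and the rows of $\popx^*$ take $K$ orthonormal values, one for each block \cite[Lemma 3.3]{qin}.

Bessel's inequality gives, for every $x$,
\begin{equation}\label{eq:bessel}
\sum_k\lambda_k^2\varphi_k(x)^2\le\int\kappa(x,y)^2\,\nu(dy)\le\frac1{\delta+\tau}.
\end{equation}
The functions $f_k=\varphi_k/\sqrt w$ satisfy
\begin{equation}\label{eq:eig}
\int W(x,y)\big(f_k(x)-f_k(y)\big)\,\nu(dy)+\tau f_k(x)=\mu_kw(x)f_k(x).
\end{equation}
Hence the energy
\[
\En(f)=\frac12\iint W(x,y)\big(f(x)-f(y)\big)^2\,\nu(dx)\nu(dy)+\tau\int f^2\,d\nu
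\]
satisfies $\En(\sum a_kf_k)=\sum\mu_ka_k^2$. In particular, $\mu_1\ge\tau/(N+\tau)$.

The next lemma is the reason that no geometry is needed. It says that no single position can carry much of the energy.

\begin{lemma}\label{lem:lev} (Energy at one position)
Let $t\in[0,1]$, $\rho\in(0,1)$ and $\Delta=\tau+\delta t>0$. Suppose that $f$ is a linear combination of the $f_k$ with $|\lambda_k|>\rho$, and that $\En(f)+t\int wf^2\,d\nu\le1$. Then for every $x$,
\[
\int W(x,y)\big(f(x)-f(y)\big)^2\,\nu(dy)+\tau f(x)^2\le\frac4{\rho^2\Delta},
\qquad |f(x)|\le\frac1{\rho\Delta}.
\]
\end{lemma}

In electrical terms, one node attaches a conductance of at most one to each other node, while the regularizer attaches a conductance $\tau$ from every node to the ground. This resembles the effect of a ridge penalty on leverage scores in kernel regression \cite{alaoui}. Large degrees alone give no such protection, since one node can be the only link between two dense clusters.

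Finally, for $\tau>0$ the population analogue of $D_\tau-A$ is the operator $f\mapsto wf-\int W(\cdot,y)f(y)\,\nu(dy)$. Its inverse is $f\mapsto f/w+\int g(\cdot,y)f(y)\,\nu(dy)$, where
\[
g(x,y)=\frac1{\sqrt{w(x)w(y)}}\Big(\kappa(x,y)+\sum_k\frac{\lambda_k^2}{1-\lambda_k}\varphi_k(x)\varphi_k(y)\Big).
\]
The series converges absolutely by \eqref{eq:bessel}. Evaluating at the sampled positions gives the matrices
\[
\popd_\tau=\diag\big(w(x_i)\big),\qquad \popg_\tau=\popd_\tau^{-1}+\big[g(x_i,x_j)\big]_{i,j\le N}.
\]

\section{Regularized Spectral Clustering with the Latent Position Model}

Theorem~\ref{thm:res} compares $(D_\tau-A)^{-1}$ with $\popg_\tau$. Theorems~\ref{thm:val} and~\ref{thm:vec} treat the eigenvalues and eigenvectors of $L_\tau$, and Theorem~\ref{thm:main} treats the output of RSC. Each holds in every latent position model. The proofs are in the appendix.

\begin{theorem}\label{thm:res} (Relative concentration of the resolvent)
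If $\tau\ge C_0q$, then with probability at least $1-\epsilon$,
\[
\big(1-C\sqrt{q/\tau}\big)\,\popg_\tau\ \preceq\ (D_\tau-A)^{-1}\ \preceq\ \big(1+C\sqrt{q/\tau}\big)\,\popg_\tau .
\]
\end{theorem}

{\bf Remark:} This is the analogue, for sampling nodes, of spectral sparsification by sampling edges \cite{spielman}. Each entry of $\popg_\tau$ depends on only two positions. So, for example, the effective resistance $(e_i-e_j)^T(D_\tau-A)^{-1}(e_i-e_j)$ is determined by $x_i$ and $x_j$ up to a factor $1\pm C\sqrt{q/\tau}$.

\begin{theorem}\label{thm:val} (Relative concentration of the eigenvalues)
Let $\Delta_k=\tau+\delta\mu_k$. With probability at least $1-\epsilon$, the following hold for all $1\le k\le N$:
\begin{align}
|\hat\mu_k-\mu_k|&\le C\mu_k\sqrt{q/\Delta_k}\qquad\text{if }\Delta_k\ge C_0q,\label{eq:rel}\\
\big|\sqrt{\hat\mu_k}-\sqrt{\mu_k}\big|&\le C\sqrt{q/(\delta+\tau)}.\label{eq:sqrt}
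\end{align}
\end{theorem}

The right side of \eqref{eq:sqrt} is the bound that \cite[Theorem 4.1]{qin} gives for $|\hat\mu_k-\mu_k|$ under the fixed design. It holds for the square roots, and it survives the sampling of the nodes.

\begin{theorem}\label{thm:vec}
With probability at least $1-\epsilon$, for every $K<N$ with $\gamma_K^2\Delta_{K+1}\ge C_0q$,
\[
\min_{\popo\text{ orthogonal}}\|X-\popx\popo\|_F\le\frac C{\gamma_K}\sqrt{\frac{Kq}{\Delta_{K+1}}}.
\]
\end{theorem}

To see the gain, suppose that $K$ is fixed and $\mu_K\le\mu_{K+1}/2$. An additive bound followed by the Davis--Kahan theorem needs $(\delta+\tau)\mu_{K+1}^2\gg q$. This forces $\mu_{K+1}\gg(q/N)^{1/2}$. If $\delta=0$, it forces $\mu_{K+1}\gg(q/N)^{1/3}$, because $\mu_{K+1}\ge\tau/2N$. Theorem~\ref{thm:vec} needs only $\tau\gg q$, which permits any $\mu_{K+1}\gg q/N$.

A general model need not have true blocks, so we measure the error of RSC in two ways. The first extends the definition in \cite{qin}. The second asks whether a node would change cluster if its row were replaced by the population row. Let $\popo$ attain the minimum in Theorem~\ref{thm:vec}, and let $\hat c_i$ be the k-means centroid assigned to node $i$.

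\begin{definition}
(a) Let $z_1,\dots,z_N\in\{1,\dots,K\}$ be labels, and let $c_1,\dots,c_K\in\R^K$ be row vectors at mutual distance at least one. Put $\mathscr R=N^{-1}\sum_i\|[\popx^*]^i-c_{z_i}\|^2$. The set of mis-clustered nodes is
\[
\popm=\{i:\ \|\hat c_i-c_r\popo\|\le\|\hat c_i-c_{z_i}\popo\|\text{ for some }r\ne z_i\}.
\]
(b) Let $V_i$ be the set of points of $\R^K$ that are at least as close to the centroid of another cluster as to $\hat c_i$. The margin $m_i$ is the distance from $[X^*]^i$ to $V_i$. The set of unstable nodes is $\popu=\{i:[\popx^*]^i\popo\in V_i\}$.
\end{definition}

\begin{theorem}\label{thm:main} ({\bf Main Theorem})
In every latent position model, with probability at least $1-\epsilon$, the following hold for all $2\le K<N$.
\begin{enumerate}
\item[(a)] If $\gamma_K^2\Delta_{K+1}\ge C_0q$, then for all labels and centers as above and every threshold $\ell_*>0$,
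\[
\frac{|\popm|}N\le C\left(\mathscr R+\frac{\#\{i:\ell_i<\ell_*\}}N+\frac{Kq}{N\ell_*(\tau+\delta\mu_{K+1})\gamma_K^2}\right).
\]
\item[(b)] If the observed gap satisfies $\tau\hat\gamma_K^2\ge C_1q$, then $\gamma_K\ge\hat\gamma_K/2$ and
\[
\frac1K\sum_{i\in\popu}\ell_im_i^2\ \le\ \frac1K\sum_{i=1}^N\ell_i\big\|[X^*]^i-[\popx^*]^i\popo\big\|^2\ \le\ \frac{Cq}{\tau\hat\gamma_K^2}.
\]
\end{enumerate}
\end{theorem}

Under the DC-SBM, $\mathscr R=0$, $\mu_{K+1}=1$ and $\gamma_K=\lambda_K$. Taking $\ell_*=\min_i\ell_i$ in part (a) then gives the main theorem of \cite{qin}, up to constants. In part (b), the hypothesis and the bound contain no feature of the model.

{\bf Remark 1 (Choice of $\tau$):} Part (b) suggests choosing the $\tau$ that maximizes $\tau\hat\gamma_K^2$. Replacing $\epsilon$ by $\epsilon/N$ at most doubles $q$ and makes the theorems hold for all integers $\tau\in[2C_0q,N]$ at once, so this choice may depend on the data. By \eqref{eq:rel}, $\sqrt\tau\,|\hat\gamma_K-\gamma_K|\le C\sqrt q$ throughout the range. The selected value therefore maximizes $\sqrt\tau\gamma_K$ up to an additive $C\sqrt q$. Joseph and Yu \cite{joseph} also choose a regularizer by minimizing an estimated perturbation bound, using a fitted blockmodel.

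Suppose that $d(x)\equiv d$, and let $\mu_k^0$ be the value of $\mu_k$ at $\tau=0$. Then
\[
\mu_k=\frac{d\mu_k^0+\tau}{d+\tau},\qquad \gamma_K=\frac{d(\mu^0_{K+1}-\mu^0_K)}{d\mu^0_{K+1}+\tau},
\]
and $\tau\gamma_K^2$ is largest at $\tau=d\mu_{K+1}^0$. In a blockmodel this is the average degree. When the clusters mix slowly inside, it is much smaller.

{\bf Remark 2 (Thresholding):} Qin and Rohe suggested that the leverage score measures the evidence for a node's label. Part (b) gives this a meaning in every model. For any $a>0$, among the nodes with $\ell_im_i^2\ge aK/N$, at most $CNq/(a\tau\hat\gamma_K^2)$ are unstable. The bound uses $\tau$ alone because a sample may miss rare positions of low degree, so it cannot certify a lower bound on $\delta$.

{\bf Remark 3 (Applying to standard spectral clustering):} At $\tau=0$ the relative error is $\sqrt{q/(\delta\mu_k)}$. For example, take any $d$-regular graph on $n$ vertices, sample $N$ vertices uniformly with replacement, and keep the edges among them. Then $\delta=Nd/n$, and $\mu_k$ is recovered to within a factor $1\pm\alpha$, for $\alpha\in(0,1)$, once $N\ge Cnq/(d\mu_k\alpha^2)$. An additive bound needs $\mu_k^2$ in place of $\mu_k$.

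For a neighborhood graph of radius $h$ on a closed connected $m$-dimensional manifold with a positive density, $\delta\asymp Nh^m$ and $\mu_k\asymp h^2$ for fixed $k\ge2$. At $h\asymp(\ln N/N)^{1/(m+4)}$ the relative sampling error in \eqref{eq:rel} is $O(h)$. This is the rate of \cite{calder}, obtained here with no further use of the geometry. Smoothness gives better rates in that setting \cite{cheng,tlv}, and we do not improve on those.

\section{Optimality of the Bounds}\label{sec:lower}

Consider three positions $-,0,+$. Let $W=1$ on the pairs $\{+,+\}$, $\{-,-\}$, $\{+,0\}$ and $\{-,0\}$, and let $W=0$ otherwise. The graph consists of two cliques joined by the nodes at position $0$. Give $0$ the $\nu$-mass $1/2$ and split the rest equally. Then $\delta\ge N/2$, yet with probability about $e^{-1/2}$ no joining node is sampled. At $\tau=0$ this gives $\hat\mu_2=0<\mu_2$. So no condition on the minimum degree can replace regularization in \eqref{eq:rel}.

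Disjoint copies of this example, which we call groups, show that no method improves on Theorem~\ref{thm:val} or on the gap condition in Theorem~\ref{thm:vec}.

\begin{theorem}\label{thm:lower}
Let $n\ge2$ be even, let $\max(\tau,\ln n)\le b\le s$, and suppose that $N=n(2s+b)$. Put $K=n+1$ and $\gamma_*=\frac1{16}\sqrt{(\ln n)/b}$. There are random design models $P_0,\dots,P_n$ on $n$ groups, with a common kernel, in each of which
\[
s\le\delta\le2s,\qquad \frac b{4s}\le\mu_K\le\mu_{K+1}\le\frac{2b}s,\qquad \frac b4\le\Delta_K\le\Delta_{K+1}\le5b.
\]
The following hold even for estimators that observe the positions.
\begin{enumerate}
\item[(a)] For every estimator $\tilde\mu$, under one of the models $|\tilde\mu/\mu_K-1|\ge\gamma_*/2$ with probability at least $1/3$.
\item[(b)] Under $P_r$ with $r\ge1$, we have $\gamma_K\ge\gamma_*$, and $\varphi_K$ is supported on group $r$ and separates its two cliques. Every estimator of $r$ is wrong with probability at least $1/3$ under one of $P_1,\dots,P_n$.
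\end{enumerate}
\end{theorem}

When $s\le N^{0.99}$, $\ln n\asymp\ln N$, so $\gamma_*\asymp\sqrt{\ln N/\Delta_K}$. Taking $b=\tau$ shows that the term $\tau$ in $\Delta_k$ is sharp, and taking $b\gg\tau$ shows that the term $\delta\mu_k$ is sharp.

\section{Discussion}

Regularization was introduced to protect spectral clustering from nodes of low degree. It also limits the influence of every single node on the energy of the leading eigenfunctions. This second effect is enough for the sample to reproduce the top of the population spectrum to relative accuracy, whatever the kernel and the distribution.

The results have three limitations. They need $\tau+\delta\mu_k$ to be at least of order $\ln N$, so they do not reach networks of bounded degree. Outside blockmodels the population embedding itself depends on $\tau$, and the theorems bound the sampling error around that embedding. Finally, the constants are not computed here, and numerical use of Theorem~\ref{thm:main}(b) would require good values for them.

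\appendix

\section{Proof for Section 3}

\begin{proof}[Proof of Lemma~\ref{lem:lev}]
Write $f=\sum a_kf_k$. Since $w\ge\delta$,
\[
\Delta\int f^2\,d\nu\le\En(f)+t\int wf^2\,d\nu=\sum(\mu_k+t)a_k^2\le1.
\]
The same inequality, applied to $\tilde f=\sum a_kf_k/\lambda_k$, gives $\int\tilde f^2\,d\nu\le1/(\rho^2\Delta)$. Now $w(x)f(x)=\int W(x,y)\tilde f(y)\,\nu(dy)$, and $\int W(x,y)^2\,\nu(dy)\le w(x)$. By Cauchy--Schwarz,
\[
w(x)f(x)^2\le1/(\rho^2\Delta).
\]
The second claim follows because $w(x)\ge\Delta$. The left side of the first claim is at most $2w(x)f(x)^2+2\int f^2\,d\nu\le4/(\rho^2\Delta)$.
\end{proof}

\section{Proof for Section 4}

The idea is to sample \emph{all} the population eigenfunctions whose eigenvalues exceed a small constant in absolute value. On their span, Lemma~\ref{lem:lev} makes the sample energy accurate in relative terms. On the orthogonal complement, the sample energy is of order one, so additive estimates suffice. The cross term is small in the relative sense as well.

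Truncating the eigenfunction expansion of a kernel goes back to \cite{koltchinskii,braun}. Energy and residual estimates for a fixed number of smooth eigenfunctions appear in \cite{calder,cheng}, and relative gaps are classical in numerical linear algebra \cite{ipsen}.

\subsection{Two tools}

For a random operator $Y$, write $|Y|_p=(\E\|Y\|^p)^{1/p}$. Since $q\ge\ln N$, a maximum of $N$ norms costs at most a factor $e$ in $|\cdot|_q$ or $|\cdot|_{2q}$. The first tool is a form of Rudelson's argument \cite{rudelson}.

\begin{lemma}\label{lem:mom}
Let $(B_j,B_j')$ be at most $N$ pairs of uniformly bounded random operators, from Hilbert spaces $\mathcal H$ and $\mathcal H'$ into $\R^N$. Suppose that the pairs are independent given a $\sigma$-field $\mathcal F$. Put $\beta^2=|\sum_j\E[B_j^*B_j\mid\mathcal F]|_q$ and $b=\max_j|B_j|_{2q}$, and define $\beta',b'$ likewise. Then
\begin{align}
\Big|\sum_jB_j^*B_j\Big|_q&\le C(\beta^2+qb^2),\label{eq:m1}\\
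\Big|\sum_j\big(B_j^*B_j'-\E[B_j^*B_j'\mid\mathcal F]\big)\Big|_q&\le C\big(\sqrt q\,b\beta'+\sqrt q\,b'\beta+qbb'\big).\label{eq:m2}
\end{align}
If $\mathcal H'=\R$, the term $\sqrt q\,b'\beta$ may be omitted.
\end{lemma}

\begin{proof}
For fixed $d_1\times d_2$ matrices $Z_j$ and independent random signs $\sigma_j$, \cite[Theorem 1.5]{tropp} states that
\[
\mathbb P\Big(\Big\|\sum\sigma_jZ_j\Big\|\ge u\Big)\le(d_1+d_2)e^{-u^2/2v^2},\qquad
v^2=\max\Big(\Big\|\sum Z_j^*Z_j\Big\|,\Big\|\sum Z_jZ_j^*\Big\|\Big).
\]
Symmetrize the sum in \eqref{eq:m2} given $\mathcal F$, and then condition on $Z_j=B_j^*B_j'$. These operators act between subspaces of dimension at most $N^2$, so the $L^q$ norm over the signs is at most $C\sqrt q\,v$. Also $\sum Z_j^*Z_j\preceq\max_j\|B_j\|^2\sum B_j'^*B_j'$, and symmetrically for $\sum Z_jZ_j^*$. By Cauchy--Schwarz, the left side of \eqref{eq:m2} is at most
\begin{equation}\label{eq:m3}
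C\sqrt q\Big(b\,\Big|\sum B_j'^*B_j'\Big|_q^{1/2}+b'\,\Big|\sum B_j^*B_j\Big|_q^{1/2}\Big).
\end{equation}
Taking $B_j'=B_j$ shows that $y=|\sum B_j^*B_j|_q$ satisfies $y\le\beta^2+Cb\sqrt{qy}$. This gives \eqref{eq:m1}, and substituting it into \eqref{eq:m3} gives \eqref{eq:m2}. If $\mathcal H'=\R$, then $\|\sum Z_jZ_j^*\|\le\sum Z_j^*Z_j$, so only the first term of \eqref{eq:m3} is needed.
\end{proof}

The second tool is standard decoupling; see \cite{fernandez} for a recent use of decoupling in latent position graphs. For any array $(Y_{ij})$, the sum $\sum_{i\ne j}Y_{ij}$ is four times the average of $\sum_{i\in T,\,j\notin T}Y_{ij}$ over all $T\subseteq\{1,\dots,N\}$. Therefore
\begin{equation}\label{eq:dec}
\Big|\sum_{i\ne j}Y_{ij}\Big|_q\le4\max_T\Big|\sum_{j\notin T}\sum_{i\in T}Y_{ij}\Big|_q .
\end{equation}
Given $x_T=(x_i)_{i\in T}$, the families $(x_j,(A_{ij})_{i\in T})$, $j\notin T$, are independent.

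\subsection{Additive estimates}

Fix $t\in[0,1]$ such that $\Delta=\tau+\delta t\ge C_0q$, and put $\eta=\sqrt{q/\Delta}$. Note that $\Delta\le\delta+\tau\le2N$. Write $w_i=w(x_i)$ and
\[
J=\popd_\tau^{1/2}D_\tau^{-1/2},\qquad \tilde L=\popd_\tau^{-1/2}A\popd_\tau^{-1/2},\qquad H=\popd_\tau^{-1/2}(D_\tau-A)\popd_\tau^{-1/2}.
\]
When $D_\tau$ is invertible, $L_\tau=J\tilde LJ$ and $I-L_\tau=JHJ$.

Let $\Lambda$ be the diagonal matrix of the eigenvalues with $|\lambda_k|>\eta$. Integrating \eqref{eq:bessel} shows that there are at most $N/(\Delta\eta^2)\le N/2$ of them. Let $\Phi(x)$ be the column vector of the corresponding $\varphi_k(x)$. Let $S$ be the matrix with rows $\Phi(x_i)^T$, so that its columns are $s_k=(\varphi_k(x_i))_i$, and put $\Xi=S^TS-I$. To \emph{split at level} $\rho\ge\eta$ means to divide these indices into block 1, where $|\lambda_k|>\rho$, and block 2, the rest. This defines $S_1,S_2,\Lambda_1,\Lambda_2,\Xi_{11},\Xi_{21},\Xi_{22}$. Finally, define $R:L^2(\nu)\to\R^N$ by
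\[
(Rf)_i=\int\kappa_0(x_i,y)f(y)\,\nu(dy),\qquad \kappa_0(x,y)=\kappa(x,y)-\Phi(x)^T\Lambda\Phi(y).
\]

\begin{lemma}\label{lem:add}
Each of the following has $|\cdot|_q\le C\eta$:
\begin{enumerate}
\item[(i)] $D_\tau\popd_\tau^{-1}-I$;
\item[(ii)] $\eta\,\Xi$, $\Lambda\Xi\Lambda$, each column of $\Lambda\Xi$, and, for the split at any level $\rho\ge\eta$, $\rho\,\Xi_{11}$ and $\Lambda_2\Xi_{21}$;
\item[(iii)] $R$ and $\tilde L-S\Lambda S^T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Condition on $x_i$ and apply \eqref{eq:m2} to the scalars $B_j=B_j'=(A_{ij}/w_i)^{1/2}$, for which $b\le\Delta^{-1/2}$ and $\beta\le1$. The conditional mean of $D_{ii}$ is within one of $d(x_i)$. Take the maximum over $i$.

(ii) For a diagonal matrix $F$, let $[F]=\|F\Lambda^{-1}\|\le\|F\|/\eta$. By \eqref{eq:bessel}, the operators $B_i=\Phi(x_i)^TF$ have $b\le[F]\Delta^{-1/2}$ and $\beta=\|F\|$. So \eqref{eq:m2} gives
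\[
|F\Xi F'|_q\le C\eta\big([F]\,\|F'\|+\|F\|\,[F']\big).
\]
Take $F$ and $F'$ among $I$, $\Lambda$, the projection on block 1, and $\Lambda$ restricted to block 2. This gives all the matrix bounds. For column $k$ of $\Lambda\Xi$, take $B_i=\Phi(x_i)^T\Lambda$ and $B_i'=\varphi_k(x_i)$. The last assertion of Lemma~\ref{lem:mom} gives the bound $C(\eta+\eta^2/|\lambda_k|)\le C\eta$.

(iii) The function $\kappa_0(x,\cdot)$ is an orthogonal projection of $\kappa(x,\cdot)$, so its squared norm is at most $1/\Delta$. The operator with kernel $\kappa_0$ has norm at most $\eta$, and its square is $\E R^*R$. Applying \eqref{eq:m1} to the rows of $R$ gives $|R^*R|_q\le C\eta^2$.

Let $Y=\tilde L-S\Lambda S^T$. By \eqref{eq:bessel}, its diagonal entries are at most $1/(\eta\Delta)\le\eta$ in absolute value. For the off-diagonal part, use \eqref{eq:dec}. Fix $T$, and let $y_j=(Y_{ij})_{i\in T}$ for $j\notin T$. Given the positions, the entries of $y_j$ are independent, with means $\kappa_0(x_i,x_j)$ and variances at most $W(x_i,x_j)/(w_iw_j)$. Hence
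\[
\Big\|\sum_{j\notin T}\E[y_jy_j^T\mid x_T]\Big\|\le\|R\|^2+\frac1\Delta,
\qquad
\|y_j\|^2\le\frac2\Delta\Big(\frac{D_{jj}}{w_j}+\|S\|^2\Big).
\]
By (i) and (ii), the operators $B_j=y_j^T$ have $\beta^2\le C\eta^2$ and $b^2\le C/\Delta$. So \eqref{eq:m1} gives $|\sum_jy_jy_j^T|_q\le C\eta^2$, as required.
\end{proof}

By Markov's inequality, $\|Y\|\le e^3|Y|_q$ except with probability $(\epsilon/4N)^3$, for any $Y$. Let $C_S\ge1$ be the universal bound on $\|S\|^2\le1+\|\Xi\|$ obtained in this way, and fix the universal level
\[
\rho_0=1/(4C_S).
\]
The constant $C_0$ is chosen after $\rho_0$ and the constants below, so $\eta$ is as small as needed.

\subsection{Relative estimates}

Split at level $\rho_0$, and put $M=I-\Lambda_1$ and $M_t=M+tI$. The matrix $M_t$ is positive definite because $\Delta>0$.

\begin{lemma}\label{lem:rel}
We have
\[
\big|M_t^{-1/2}(S_1^THS_1-M)M_t^{-1/2}\big|_q\le C\eta,\qquad
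\big|(HS_1-S_1M)M_t^{-1/2}\big|_q\le C\eta .
\]
\end{lemma}

\begin{proof}
Let $\Psi(x)=M_t^{-1/2}(f_k(x))_{|\lambda_k|>\rho_0}$ and $\Psi_i=\Psi(x_i)$. Write $v^{\otimes2}=vv^T$, and define
\[
\Gamma(x)=\int W(x,y)\big(\Psi(x)-\Psi(y)\big)^{\otimes2}\nu(dy),\qquad
\zeta(x)=\int W(x,y)\big(\Psi(x)-\Psi(y)\big)\,\nu(dy).
\]
Lemma~\ref{lem:lev} applies to $a^T\Psi$ for every unit vector $a$. It gives
\begin{equation}\label{eq:lev}
\|\Gamma(x)+\tau\Psi(x)^{\otimes2}\|\le C/\Delta,\qquad\|\Psi(x)\|\le C/\Delta .
\end{equation}
Moreover, $\int(\frac12\Gamma+\tau\Psi^{\otimes2})\,d\nu=MM_t^{-1}\preceq I$. Apply \eqref{eq:m2} with $B_i=B_i'=(\frac12\Gamma(x_i)+\tau\Psi_i^{\otimes2})^{1/2}$ to get
\begin{equation}\label{eq:first}
\Big|\sum_i\big(\tfrac12\Gamma(x_i)+\tau\Psi_i^{\otimes2}\big)-MM_t^{-1}\Big|_q\le C\eta,
\qquad\text{and hence}\qquad\Big|\sum_i\Gamma(x_i)\Big|_q\le C.
\end{equation}
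Set $Y_{ij}=A_{ij}(\Psi_i-\Psi_j)^{\otimes2}$ and $Y'_{ij}=A_{ij}w_i^{-1/2}e_i(\Psi_i-\Psi_j)^T$. The rows of $S_1M_t^{-1/2}$ are $w_i^{1/2}\Psi_i^T$, so
\begin{equation}\label{eq:expand}
\begin{aligned}
M_t^{-1/2}S_1^THS_1M_t^{-1/2}&=\tfrac12\sum_{i\ne j}Y_{ij}+\tau\sum_i\Psi_i^{\otimes2},\\
HS_1M_t^{-1/2}&=\sum_{i\ne j}Y'_{ij}+\tau\sum_iw_i^{-1/2}e_i\Psi_i^T .
\end{aligned}
\end{equation}

We first show that replacing each $Y_{ij}$ and $Y'_{ij}$ by its conditional mean given $x_i$ changes these sums by at most $C\eta$ in $|\cdot|_q$. Apply \eqref{eq:dec} to the centered arrays, and fix $T$. For $j\notin T$, let $B_j$ be the diagonal matrix with entries $(A_{ij}/w_i)^{1/2}$, and let $B_j'$ have rows $A_{ij}^{1/2}(\Psi_i-\Psi_j)^T$. In both, the rows with $i\notin T$ are set to zero. Then
\[
\sum_{i\in T}Y_{ij}=B_j'^TB_j',\qquad\sum_{i\in T}Y'_{ij}=B_j^TB_j'.
\]
With $\mathcal F=\sigma(x_T)$, we have $b\le\Delta^{-1/2}$ and $\beta\le1$. Also $\sum_j\E[B_j'^TB_j'\mid x_T]\preceq\sum_i\Gamma(x_i)$, so $\beta'\le C$ by \eqref{eq:first}. To bound $b'$, condition on $x_j$ instead. The rows of $B_j'$ are then independent, and $\E[B_j'^TB_j'\mid x_j]\preceq\Gamma(x_j)$. By \eqref{eq:m1} and \eqref{eq:lev},
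\[
b'^2\le C(1/\Delta+q/\Delta^2)\le C/\Delta.
\]
Now \eqref{eq:m2}, applied to the pairs $(B_j',B_j')$ and $(B_j,B_j')$, bounds both centered sums by $C\eta$.

It remains to identify the conditional means. We have
\[
\sum_{j\ne i}\E[Y_{ij}\mid x_i]=\alpha\Gamma(x_i),\qquad
\sum_{j\ne i}\E[Y'_{ij}\mid x_i]=\alpha w_i^{-1/2}e_i\zeta(x_i)^T,
\]
where $\alpha=1-1/N$ under the random design and $\alpha=1$ under the fixed design. Cauchy--Schwarz gives $\zeta(x)^{\otimes2}\preceq w(x)\Gamma(x)$. So by \eqref{eq:first}, replacing $\alpha$ by one in the sums over $i$ costs at most $C/N\le C\eta$. The first line of \eqref{eq:expand} has now become the sum in \eqref{eq:first}. By \eqref{eq:eig}, $\zeta+\tau\Psi=wM\Psi$, so the second line has become $S_1MM_t^{-1/2}$.
\end{proof}

Let $\mathcal A_t$ be the event that the quantities in Lemmas~\ref{lem:add} and~\ref{lem:rel} have norm at most $e^3$ times their stated bounds. Here we use the level $\rho_0$ and those levels $\rho_0\lambda_k$ that are at least $\eta$. We also include Lemma~\ref{lem:add}(iii) for the graph with weights $W(x_i,x_j)$ on the same positions. There are at most $10N$ quantities, so $\mathbb P(\mathcal A_t)\ge1-\epsilon/4N$.

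We use $t=0$, $t=\mu_1,\dots,\mu_N$ and $t=C_0q/(\delta+\tau)$, each only when $t\le1$ and $\tau+\delta t\ge C_0q$. All these events hold together with probability at least $1-\epsilon$. The rest of this section is deterministic. The symbol $O(\eta)$ denotes a term of norm at most $C\eta$, and $\Pi$ is the projection on the null space of $S_1^T$.

On $\mathcal A_t$ we have $J=I+O(\eta)$, and
\begin{equation}\label{eq:lowrank}
L_\tau=S\Lambda S^T+O(\eta),\qquad H=I-S\Lambda S^T+O(\eta).
\end{equation}

\begin{lemma}\label{lem:block}
On $\mathcal A_t$, split at level $\rho_0$ and put $H_t=H+tI$. Every $u\in\R^N$ can be written uniquely as $u=S_1a+v$ with $S_1^Tv=0$, and
\begin{gather*}
u^TH_tu=(1+O(\eta))\big(a^TM_ta+v^TH_tv\big),\\
\|u\|^2=(1+O(\eta))\big(\|a\|^2+\|v\|^2\big),\qquad v^THv\ge\tfrac12\|v\|^2 .
\end{gather*}
\end{lemma}

\begin{proof}
Uniqueness and the formula for $\|u\|^2$ follow from $\Xi_{11}=O(\eta)$. The last inequality follows from \eqref{eq:lowrank} and $\|S_2\Lambda_2S_2^T\|\le\rho_0C_S=1/4$. By Lemma~\ref{lem:rel} and $\Xi_{11}=O(\eta)$,
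\[
a^TS_1^TH_tS_1a=(1+O(\eta))\,a^TM_ta,\qquad
|v^TH_tS_1a|=|v^T(HS_1-S_1M)a|\le C\eta\|v\|\,\|M_t^{1/2}a\|.
\]
The cross term is therefore at most $C\eta(a^TM_ta+v^TH_tv)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:res}}

\begin{proof}
Take $t=0$ and split at level $\rho_0$. Let $G=\popd_\tau^{1/2}\popg_\tau\popd_\tau^{1/2}$. We must show that $y^TH^{-1}y=(1+O(\eta))y^TGy$ for all $y$. Since $y^TH^{-1}y=\sup_u(2y^Tu-u^THu)$, Lemma~\ref{lem:block} gives
\[
y^TH^{-1}y=(1+O(\eta))\,y^TG_0y,\qquad G_0=S_1M^{-1}S_1^T+(\Pi H\Pi)^+,
\]
where $^+$ is the pseudoinverse. Also $H\preceq2J^{-2}\preceq3I$, so $H^{-1}\succeq I/3$. It therefore suffices to prove that $G=G_0+O(\eta)$.

Let $\omega(\lambda)=\lambda/(1-\lambda)$. Lemma~\ref{lem:add}(iii) for the weighted graph, together with $\kappa(x,x)\le1/\Delta$, gives $[\kappa(x_i,x_j)]=S\Lambda S^T+O(\eta)$. For $0<|\lambda_k|\le\eta$ we have $R\varphi_k=\lambda_k(\varphi_k(x_i))_i$. So these indices contribute to $G$ a matrix between $0$ and $2RR^*$. Thus $G=I+S\omega(\Lambda)S^T+O(\eta)$. Put $P=S_2\Lambda_2S_2^T$ and $Q=S_2\omega(\Lambda_2)S_2^T$. Since $\omega(\Lambda_1)=M^{-1}-I$ and $I-S_1S_1^T=\Pi+O(\eta)$,
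\[
G=S_1M^{-1}S_1^T+\Pi+Q+O(\eta).
\]
Because $\Lambda_2\Xi_{21}=O(\eta)$, we have $P=\Pi P\Pi+O(\eta)$ and $Q=\Pi Q\Pi+O(\eta)$. Because $\Lambda\Xi\Lambda=O(\eta)$,
\[
(I-P)(I+Q)=I-S_2\Lambda_2\Xi_{22}\,\omega(\Lambda_2)S_2^T=I+O(\eta).
\]
By \eqref{eq:lowrank}, $\Pi H\Pi=\Pi(I-P)\Pi+O(\eta)$, and $\Pi H\Pi\succeq\Pi/2$ by Lemma~\ref{lem:block}. It follows that $(\Pi H\Pi)^+=\Pi+Q+O(\eta)$. Hence $G=G_0+O(\eta)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:val}}

\begin{proof}
We show that on $\mathcal A_t$, for all $k\le N$,
\begin{equation}\label{eq:shift}
|\hat\mu_k-\mu_k|\le C\eta(\mu_k+t).
\end{equation}

Suppose first that $\mu_k\le1/2$. The form $a^TM_ta+v^TH_tv$, relative to $\|a\|^2+\|v\|^2$, has $k$th smallest eigenvalue $\mu_k+t$. Indeed, the indices $1,\dots,k$ lie in block 1, and $v^TH_tv\ge(\frac12+t)\|v\|^2$. The eigenvalues of $I-L_\tau$ are the min-max values of $u^THu/\|J^{-1}u\|^2$. So \eqref{eq:shift} follows from Lemma~\ref{lem:block} and the Courant--Fischer theorem.

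If $\mu_k>1/2$, it is enough to show that $|\hat\lambda_k-\lambda_k|\le C\eta$. Let $C'$ be a large universal constant. Suppose that $\lambda_k\le C'\eta$. On vectors orthogonal to those columns of $S$ with indices in $\{1,\dots,k-1\}$, we have $S\Lambda S^T\preceq C_S\lambda_kI$. By \eqref{eq:lowrank}, both $\hat\lambda_k$ and $\lambda_k$ lie in $[0,C\eta]$.

Now suppose that $\lambda_k>C'\eta$, and split at level $\rho_0\lambda_k$. Then $\|\Xi_{11}\|\le C\eta/\lambda_k\le1/2$. The matrix $P=S_2\Lambda_2S_2^T$ has norm at most $\lambda_k/4$, and $PS_1=S_2\Lambda_2\Xi_{21}=O(\eta)$. Hence
\[
L_\tau=S_1\Lambda_1S_1^T+\Pi P\Pi+O(\eta),
\]
and the two main terms act on orthogonal subspaces. The nonzero eigenvalues of the first are those of $(I+\Xi_{11})^{1/2}\Lambda_1(I+\Xi_{11})^{1/2}$. By Courant--Fischer, the $k$th largest of them differs from $\lambda_k$ by at most $\lambda_k\|\Xi_{11}\|\le C\eta$. It is at least $\lambda_k/2>\|\Pi P\Pi\|$, so it is also the $k$th largest eigenvalue of the sum. This proves \eqref{eq:shift}.

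Taking $t=\mu_k$ gives \eqref{eq:rel}. The bound \eqref{eq:sqrt} is trivial if $\delta+\tau<C_0q$. Otherwise take $t=\max(\mu_k,C_0q/(\delta+\tau))$. Then $\Delta\ge t(\delta+\tau)\ge C_0q$, and \eqref{eq:shift} gives $|\hat\mu_k-\mu_k|\le C\sqrt{tq/(\delta+\tau)}$. If $t=\mu_k$, divide by $\sqrt{\hat\mu_k}+\sqrt{\mu_k}$. If not, use $|\sqrt{\hat\mu_k}-\sqrt{\mu_k}|\le|\hat\mu_k-\mu_k|^{1/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:vec}}

\begin{proof}
Take $t=\mu_{K+1}$ and write $\gamma=\gamma_K$. By hypothesis $\eta\le\gamma/\sqrt{C_0}$. Since $\gamma\le\lambda_K$, the columns $s_1,\dots,s_K$ of $\popx$ are columns of $S$. Fix $k\le K$, and let
\[
y=J^{-1}s_k,\qquad\xi=(I-L_\tau)y-\mu_ky,\qquad\|z\|_t^2=z^T(I-L_\tau+tI)z.
\]
We claim that
\begin{equation}\label{eq:resid}
|z^T\xi|\le C\eta\sqrt t\,\|z\|_t\qquad\text{for all }z\in\R^N.
\end{equation}
Put $u=Jz$. Then $t\|u\|^2\le u^TH_tu\le C\|z\|_t^2$, and
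\[
z^T\xi=u^T(Hs_k-\mu_ks_k)+\mu_ku^T(I-J^{-2})s_k .
\]
The second term is at most $C\eta t\|u\|$ in absolute value, which is within the bound. For the first term, suppose that $t>1/2$. By \eqref{eq:lowrank} and Lemma~\ref{lem:add}(ii), $Hs_k-\mu_ks_k=-S\Lambda\Xi e_k+O(\eta)=O(\eta)$, which suffices. If $t\le1/2$, then $k$ is in block 1 of the split at $\rho_0$. Writing $u=S_1a+v$,
\[
u^T(Hs_k-\mu_ks_k)=a^T(S_1^THS_1-M)e_k-\mu_ka^T\Xi_{11}e_k+v^T(HS_1-S_1M)e_k .
\]
By Lemma~\ref{lem:rel} and $\mu_k\le t$, this is at most $C\eta\sqrt t\,(\|M_t^{1/2}a\|+\|v\|)$ in absolute value. Lemma~\ref{lem:block} now gives \eqref{eq:resid}.

Let $X_1,\dots,X_N$ be orthonormal eigenvectors of $I-L_\tau$, extending the columns of $X$, with eigenvalues $h_1\le\dots\le h_N$. Then \eqref{eq:resid} says that $\sum_l(X_l^T\xi)^2/(h_l+t)\le C\eta^2t$. For $l>K$, \eqref{eq:shift} gives $h_l\ge\hat\mu_{K+1}\ge(1-\gamma/2)t$, while $\mu_k\le(1-\gamma)t$. Hence $h_l-\mu_k\ge\gamma(h_l+t)/4$, and
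\[
\|(I-XX^T)y\|^2=\sum_{l>K}\frac{(X_l^T\xi)^2}{(h_l-\mu_k)^2}
\le\frac{16}{\gamma^2t}\sum_l\frac{(X_l^T\xi)^2}{h_l+t}\le\frac{C\eta^2}{\gamma^2}.
\]
As $y-s_k=O(\eta)$, summing over $k$ gives $\|(I-XX^T)\popx\|_F\le C\sqrt K\eta/\gamma$.

The split at level $\rho_0\lambda_K$ gives $\|\popx^T\popx-I\|\le C\eta/\lambda_K\le C\eta/\gamma\le1/2$. So $U=\popx(\popx^T\popx)^{-1/2}$ has orthonormal columns, and $\|U-\popx\|_F\le C\sqrt K\eta/\gamma$. Finally, if $\sigma_1,\dots,\sigma_K\in[0,1]$ are the singular values of $X^TU$, then
\[
\min_\popo\|X-U\popo\|_F^2=2\sum_k(1-\sigma_k)\le2\sum_k(1-\sigma_k^2)=2\|(I-XX^T)U\|_F^2 .
\]
The triangle inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Suppose that $\gamma_K^2\Delta_{K+1}\ge C_0q$. Let $r_i=\|[X^*]^i-[\popx^*]^i\popo\|\le2$. Normalizing two vectors $u\ne0$ and $v$ leaves them at distance at most $2\|u-v\|/\|u\|$. So Theorem~\ref{thm:vec} gives
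\begin{equation}\label{eq:rows}
\sum_i\ell_ir_i^2\le4\|X-\popx\popo\|_F^2\le\frac{CKq}{\Delta_{K+1}\gamma_K^2}.
\end{equation}

For (a), we use the k-means argument of \cite{qin}. By optimality of the centroids,
\[
\sum_i\|[X^*]^i-\hat c_i\|^2\le\sum_i\|[X^*]^i-c_{z_i}\popo\|^2\le2\sum_ir_i^2+2N\mathscr R .
\]
Hence $\sum_i\|\hat c_i-c_{z_i}\popo\|^2\le8\sum_ir_i^2+8N\mathscr R$. Each node of $\popm$ contributes at least $1/4$ to the left side. Now use $\sum_ir_i^2\le4\#\{i:\ell_i<\ell_*\}+\ell_*^{-1}\sum_i\ell_ir_i^2$ and \eqref{eq:rows}.

For (b), the hypothesis implies $\tau\ge C_1q$. So \eqref{eq:rel} holds for every $k$, with $\Delta_k\ge\tau$. This gives $|\hat\gamma_K-\gamma_K|\le C\sqrt{q/\tau}\le\hat\gamma_K/2$ when $C_1$ is large. Therefore $\gamma_K^2\Delta_{K+1}\ge\tau\hat\gamma_K^2/4\ge C_0q$, and \eqref{eq:rows} gives the second inequality. The first holds because $m_i\le r_i$ for $i\in\popu$.
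\end{proof}

\section{Proof for Section 5}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\Omega=\{1,\dots,n\}\times\{-,0,+\}$. Use the kernel of Section~\ref{sec:lower} within each group, and put $W=0$ between groups. Under $P_0$, the $\nu$-masses in every group are $(s,b,s)$. Let $a=\frac14\sqrt{b\ln n}\le b/4$. Under $P_r$, the masses in group $r$ are changed to $(s+a/2,\,b-a,\,s+a/2)$. The minimum expected degree is $s+b$ in an unchanged group and $s+b-a/2$ in a changed one, so $s\le\delta\le2s$.

Within a group, the $3\times3$ matrix $W$ has eigenvalues $2,1,-1$. By Sylvester's law of inertia, each group contributes exactly two positive eigenvalues to $\popl_\tau$. One has the eigenfunction $f=(-1,0,1)$, for which $1-\lambda$ equals
\[
\mu=\frac{b+\tau}{s+b+\tau}\ \text{ in an unchanged group},\qquad
\mu'=\frac{b-a+\tau}{s+b-a/2+\tau}\ \text{ in a changed group}.
\]
Testing with a constant $f$ shows that the other has $1-\lambda\le\tau/(s+b-a/2+\tau)<\mu'$. Moreover,
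\[
1-\frac{\mu'}\mu\ge\frac a{b+\tau}-\frac a{2(s+b+\tau)}\ge\frac a{4b}=\gamma_* .
\]
Thus $\mu_K=\mu_{K+1}=\mu$ under $P_0$, while $\mu_K=\mu'$ and $\mu_{K+1}=\mu$ under $P_r$. This gives $\gamma_K\ge\gamma_*$ and the description of $\varphi_K$. The bounds $b/(4s)\le\mu'<\mu\le2b/s$ give the stated ranges.

We finish with the standard second moment bound for a mixture. The graph is a function of the positions. Their likelihood ratio under $P_r$ against $P_0$ is $\prod_i(1+u_r(x_i))$, where $u_r$ is supported on group $r$ and takes the values $(a/2s,-a/b,a/2s)$ there. Under $P_0$, the $u_r(x_1)$ have mean zero and are orthogonal, and
\[
\E u_r(x_1)^2=\frac1N\Big(\frac{a^2}b+\frac{a^2}{2s}\Big)\le\frac{3\ln n}{32N}.
\]
Let $\bar P$ and $\bar P'$ be the uniform mixtures of the $P_r$ over $1\le r\le n/2$ and over $r>n/2$. Each has $\chi^2$-divergence from $P_0$ at most
\[
\frac2n\big(n^{3/32}-1\big)\le\frac{3\ln n}{16\,n^{29/32}}\le\frac6{29e}<\frac19 .
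\]
So each is within total variation distance $1/6$ of $P_0$, and they are within $1/3$ of each other. Every test between two of $P_0,\bar P,\bar P'$ therefore errs with probability at least $1/3$ under one of the two.

An estimator of $r$ gives a test of $\bar P$ against $\bar P'$, which proves (b). The events $|\tilde\mu/\mu-1|<\gamma_*/2$ and $|\tilde\mu/\mu'-1|<\gamma_*/2$ are disjoint. So $\tilde\mu$ gives a test of $P_0$ against $\bar P$, which proves (a).
\end{proof}

\end{document}
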